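# Policy Priors Reduce Safe Exploration to Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for safe exploration in continuous spaces usually require a world model with calibrated error bars and small information gain. Neither property is known for the neural networks used in practice. We prove that a policy prior can replace both. Our algorithm, COPPER, accesses an arbitrary model class through $O(\log^2N)$ calls to a supervised learner. It satisfies the constraint in each of $N$ episodes, even if all of its models are wrong. If the prior has safety slack $\zeta$, and one optimal policy has occupancy at most $C$ times that of the prior, the regret is $\tilde O(\zeta^{-1}\sqrt{CH\,\mathsf{Est}\,N})$. Here $H$ is the horizon and $\mathsf{Est}$ is the complexity of fitting a model to i.i.d. data. No information gain, eluder dimension or all-policy coverage appears. To our knowledge, the best previous rate under these assumptions was $N^{2/3}$, even without constraints. A lower bound shows that our dependence on $N$, $C$, $\zeta$ and $\mathsf{Est}$ is optimal up to logarithms.

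## 1 Introduction

An agent that learns on a physical system must respect its safety constraints from the first episode. It rarely starts from nothing. A simulator, a dataset or an engineer usually supplies a policy that is safe and moderately competent, and the task is to improve on it online.

Wendl et al. (2026) argue that such a *policy prior* should direct exploration as well as protect it. Their algorithm SOOPER is safe throughout learning and has regret $O(\Gamma^{7/2}\sqrt N)$, where $\Gamma$ is the information gain of a kernel model. In that analysis, however, it is the model's error bars that certify safety and drive exploration. The implementation uses neural networks, whose error bars have no such guarantee. Moreover, unguided exploration with ReLU networks can take time exponential in the dimension (Dong et al., 2021). This leaves a basic question open. *Given a good prior, is it enough to be able to fit a model?*

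We show that it is. We propose **C**apped **O**ccupancy **P**lanning with **P**riors, **E**stimation and **R**epair (COPPER). It plans in a single fitted model, with no optimism and no uncertainty estimate. A plan may not visit any region much more often than the prior does, and it is penalized for abandoning regions that the prior visits. After executing a plan, COPPER checks which of the intended regions were reached and plans again for the rest.

**Our contribution.**

- First, we prove that COPPER is safe in every episode with high probability, assuming only that the prior has a known slack (Theorem 1).
- Next, in our main result, we prove $\sqrt N$ regret for every model class that can be fitted at the parametric rate, when the prior covers a *single* optimal policy (Theorem 2). The theorem also allows partial coverage and nonparametric classes. It yields a guarantee for neural-network dynamics in terms of the distance between the prior and the comparator (Corollary 2).
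- Finally, we prove a matching lower bound (Theorem 3). The two bounds determine the minimax rate for every order $q$ of Rényi divergence between the optimal policy and the prior: $\sqrt N$ for $q=\infty$, $N^{q/(2q-1)}$ for $1<q<\infty$, and $N/\log N$ for $q=1$ (Corollary 1).

## 2 Related Works

**Provable safety.** Regret bounds with no violation in any episode are known for tabular and linear constrained MDPs (Liu et al., 2021; Bura et al., 2022; Kitamura et al., 2025). For kernel dynamics, As et al. (2025), Prajapat et al. (2025) and Vignola et al. (2026) bound the sample complexity, and Wendl et al. (2026) bound the regret. These works certify safety with confidence sets and pay for the dimension or information gain of the model. Randomizing between a candidate and a safe baseline is standard (Pacchiano et al., 2021; Li et al., 2023), and we use it too. Because COPPER produces few candidates, it can measure their costs directly.

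**Scalability.** Bounds for general function classes pay for exploration through a structural parameter. Examples are the eluder dimension (Russo and Van Roy, 2013) and coverability (Xie et al., 2023), which asks one measure to dominate the occupancies of *all* candidate policies. Reductions to offline estimation are known for contextual bandits (Simchi-Levi and Xu, 2022) and contextual tabular MDPs (Qian et al., 2024). We borrow the induction of Agarwal et al. (2014) and Simchi-Levi and Xu (2022), in which the estimation error of a policy may grow with its suboptimality. Logarithmic barriers on occupancy measures appear in Levy et al. (2023).

**Optimality with a prior.** Learning from a distribution that covers one good policy goes back to Kakade and Langford (2002). Xie et al. (2021) study the tabular sample complexity. For general model classes, Ross and Bagnell (2012) draw a constant fraction of their data from the covering distribution, which costs linear regret. Running the prior and then committing to the offline solution of Uehara and Sun (2022) costs $N^{2/3}$. Hybrid methods additionally assume low bilinear rank or coverability (Song et al., 2023; Amortila et al., 2024).

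The closest $\sqrt N$ results concern contextual bandits with comparators that are smooth relative to a known measure on actions (Krishnamurthy et al., 2020; Zhu and Mineiro, 2022). Applied to whole trajectories, that approach pays for a product of $H$ likelihood ratios. We pay only for a ratio of occupancies. The new difficulty is that occupancies depend on the unknown dynamics, so the agent knows neither which policies are covered nor where its plans lead.

## 3 Problem Setting

**Constrained Markov decision processes.** The state and action spaces are standard Borel. An episode starts at a fixed state $s_1$ and lasts $H$ steps. We write $z=(h,s,a)\in\mathcal Z$. A *model* $P$ specifies the law $P(\cdot\mid z)$ of the next state for $h<H$. The true model $P^*$ is unknown. The reward and cost $r,c:\mathcal Z\to[0,1/H]$ are known. Random initial states and unknown rewards or costs fit this format by adding steps and enlarging the state. Policies may be randomized and history-dependent, so a mixture of policies is a policy.

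The *occupancy* $\nu^\pi_P$ is the measure on $\mathcal Z$ whose step-$h$ part is the law of $z_h$ under $\pi$ and $P$. Its mass is $H$. We abbreviate $\nu^\pi=\nu^\pi_{P^*}$. For measures, $\langle\nu,g\rangle$ is the integral, $|\nu|$ the mass, $(\cdot)_+$ the positive part and $\wedge$ the minimum. The expected reward and cost are
$$J_r(\pi)=\langle\nu^\pi,r\rangle,\qquad J_c(\pi)=\langle\nu^\pi,c\rangle .$$
A policy is *feasible* if $J_c(\pi)\le d$, where $d\in(0,1]$ is the budget.

**Safe online learning.** In episode $n=1,\dots,N$, with $N\ge2$, the agent deploys a policy $\bar\pi_n$ chosen from past data. Every $\bar\pi_n$ must be feasible. The regret against a feasible policy $\pi$ is
$$R(N;\pi)=\sum_{n=1}^N\big(J_r(\pi)-J_r(\bar\pi_n)\big).$$

**Policy priors.** A prior has two roles. The first is to provide a fallback.

**Assumption 1 (Safe prior).** The agent has a policy $\hat\pi$ and a number $\zeta>0$ with $J_c(\hat\pi)\le d-\zeta$.

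The second role is played by a known *guide* $\pi_g$, whose occupancy $\mu=\nu^{\pi_g}$ is unknown. The default is $\pi_g=\hat\pi$. Our results also allow an unsafe guide, such as an aggressive policy trained in simulation.

**Definition 1 (Uncovered mass).** For $C\ge1$, let $\mathcal E_C(\pi)=|(\nu^\pi-C\mu)_+|$.

Thus $\mathcal E_C(\pi)=0$ means $\nu^\pi\le C\mu$, which is single-policy concentrability. We assume nothing about the occupancies of other policies.

**Supervised world models.** Let $\mathsf h^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2\le2$ be the squared Hellinger distance and $\mathrm{tv}(p,q)\le\mathsf h(p,q)$ the total variation distance. We write $\mathsf h_P(z)$ and $\mathrm{tv}_P(z)$ for these distances between $P(\cdot\mid z)$ and $P^*(\cdot\mid z)$, and set them to zero at step $H$. Fix $\delta\in(0,1)$.

**Assumption 2 (Supervised learner).** The agent has a procedure $\mathsf{Fit}$ and a number $\mathsf{Est}\ge1$. Given $m\le N$ i.i.d. episodes of any policy $\pi$, $\mathsf{Fit}$ returns a model $P$ such that, with probability at least $1-\delta/(3N)$,
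$$\langle\nu^\pi,\mathsf h_P^2\rangle\le\mathsf{Est}/m .$$

This bounds the average error on the training distribution only. If $P^*$ lies in a finite class $\mathcal M=\prod_h\mathcal M_h$, maximum likelihood gives $\mathsf{Est}=2\log|\mathcal M|+2H\log(3NH/\delta)$. Appendix D proves this and treats neural networks.

## 4 COPPER: Capped Occupancy Planning with Priors, Estimation and Repair

COPPER has two components: **(i)** a rollout routine that safely collects episodes from any candidate policy, and **(ii)** a planner that proposes a small number of candidates.

**Safe rollouts.** The routine keeps an upper confidence bound on the candidate's cost. It mixes in just enough of the prior to offset the possible excess. Let $\ell=\log(6N^2/\delta)$.

> **Algorithm 1:** $\mathsf{Collect}(\pi,m)$
>
> Repeat until $\pi$ has been run $m$ times in this call, then return those $m$ episodes.
>
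> 1. Let $t$ be the number of runs so far and $\bar c_t$ their average total cost.
> 2. Set $u=\min\{1,\bar c_t+\sqrt{\ell/(2t)}\}$, with $u=1$ if $t=0$.
> 3. For one episode, run $\pi$ with probability $p=\zeta/(\zeta+(u-d)_+)$, and otherwise run $\hat\pi$.

**Theorem 1 (Safety guarantee).** *Suppose Assumption 1 holds and all episodes are generated by calls to Algorithm 1, with arbitrary adaptively chosen arguments. With probability at least $1-\delta/3$, we have $J_c(\bar\pi_n)\le d$ for all $n\le N$.*

The proof is in Appendix A. It uses neither Assumption 2 nor coverage.

**Planning under a cap.** Plans may give up on some trajectories. A *flow* in a model $P$ is a measure $\nu=\sum_h\nu_h$ on $\mathcal Z$ whose state marginals satisfy
$$\nu_1^{\mathcal S}\le\delta_{s_1},\qquad \nu_{h+1}^{\mathcal S}\le\nu_hP .$$
Its policy $\pi_\nu$ draws $a$ from the conditional law of the action under $\nu$ given $(h,s)$. We score a flow by
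$$U(\nu)=\zeta\langle\nu,r\rangle-\big(1-\langle\nu,\tfrac1H-c\rangle-d\big)_+ .\tag{1}$$
Abandoned steps therefore earn no reward and incur the maximal cost. For a complete occupancy, $U(\nu^\pi)=\zeta J_r(\pi)-(J_c(\pi)-d)_+$.

COPPER first runs the guide, fits a model, and records the guide's occupancy $\hat\mu$ in that model. From then on it plans over the *capped* flows
$$\mathcal K(P)=\{\nu:\ \nu\text{ is a flow in }P\text{ and }\nu\le2C\hat\mu\}.$$
We write $w_\nu=d\nu/d\hat\mu$. The cap limits how much a plan can exploit errors of the model.

**The prior as a barrier.** At accuracy $\varepsilon$, given a target set $B_j\subseteq\mathcal Z$, the planner solves
$$\nu_j\in\arg\max_{\nu\in\mathcal K(P)}\ U(\nu)+\frac{2^j\varepsilon}{H}\int_{B_j}\log\big(w_\nu+2^j\varepsilon\big)\,d\hat\mu .\tag{2}$$
For $j=0$ we take $B_0=\mathcal Z$. The integral is then a smoothed version of $-\mathrm{KL}(\hat\mu\,\|\,\nu)$, which has the opposite direction to the usual fine-tuning penalty. Its gradient is an intrinsic reward for regions that the guide visits and the plan neglects.

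**Repair.** A fitted model may contain a rare transition that does not exist. A plan can rely on that transition for all of its visits to a large region, and then collect no data there. To detect this, COPPER executes $\pi_j=\pi_{\nu_j}$ and fits an auxiliary model $P_j$ to the resulting episodes. Let $\tilde\nu_j=\nu^{\pi_j}_{P_j}$, and let $\tilde w_j$ be the density of its absolutely continuous part with respect to $\hat\mu$. The *missed set* is
$$B_{j+1}=\{z\in B_j:\ w_{\nu_j}(z)>4\tilde w_j(z)+2^j\varepsilon\}.\tag{3}$$
The next plan targets only this set, with twice the weight.

> **Algorithm 2:** COPPER, with input $C\ge1$
>
> Set $J=\lceil\log_2N\rceil$, $W=CH\,\mathsf{Est}$ and $K=2^{28}$. Stop after $N$ episodes in total.
>
> 1. **Warm-up.** Set $P\leftarrow\mathsf{Fit}(\mathsf{Collect}(\pi_g,\lceil\sqrt{WN}\rceil))$ and $\hat\mu\leftarrow\nu^{\pi_g}_P$.
> 2. **Epochs.** For $\varepsilon=1,\frac12,\frac14,\dots$:
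>    1. Set $m=\lceil KJW/\varepsilon^2\rceil$ and $B_0=\mathcal Z$.
>    2. For $j=0,\dots,J-1$: solve (2), set $P_j\leftarrow\mathsf{Fit}(\mathsf{Collect}(\pi_j,m))$, and define $B_{j+1}$ by (3).
>    3. Let $\pi_{\rm mix}$ run $\pi_g$ with probability $\varepsilon/2$, and otherwise a uniformly chosen $\pi_j$.
>    4. Set $P\leftarrow\mathsf{Fit}(\mathsf{Collect}(\pi_{\rm mix},Jm))$.

**Theorem 2 (Cumulative regret).** *Suppose Assumptions 1 and 2 hold. Algorithm 2 makes $O(\log^2N)$ calls to $\mathsf{Fit}$. With probability at least $1-\delta$, every deployed policy is feasible and, simultaneously for all feasible $\pi$,*
$$R(N;\pi)\le\frac{K'\log N}{\zeta}\sqrt{\big(CH\,\mathsf{Est}+\ell\big)N}\;+\;\frac{2N}{\zeta}\,\mathcal E_C(\pi),$$
*where $K'$ is an absolute constant.*

Unconstrained learning is the case $c=0$ and $d=\zeta=1$. If we know only that $\nu^\pi$ is absolutely continuous with respect to $\mu$, then $\mathcal E_C(\pi)\to0$ as $C\to\infty$. In that case $C=1+\log N$ gives sublinear regret whenever $\mathsf{Est}=O(N^a)$ for some $a<1$.

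**Proof sketch.** The argument has three steps.

**(i)** The cap requires $\mu$ only up to a constant factor. After $m$ episodes, the mass on which $\hat\mu$ is off by more than a factor of two is of order $1/m$, whereas the total variation error is of order $1/\sqrt m$. This is why about $\sqrt N$ episodes of the guide suffice.

**(ii)** The optimality condition for (2) says that the plan is nearly optimal. It also says that, in the model, the plan covers every capped flow to a degree that depends on that flow's suboptimality.

**(iii)** The cap bounds the amount of planned occupancy that fails to materialize. Doubling the threshold in (3) therefore halves the bound on the missed set. After $J$ rounds the coverage in (ii) holds in the true system, and one supervised fit halves the error. Appendix B gives the full proof.

**Computation.** Problem (2) is a concave maximization inside a known model, of the kind studied by Hazan et al. (2019) and Zahavy et al. (2021). It uses no real interaction. We assume that (2) and (3) can be computed, with measurable choices, and make no claim about running time. We have not optimized constants.

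## 5 Optimality and Examples

**A matching lower bound.** Both terms of Theorem 2 are needed, even when the guide is the safe prior itself.

**Theorem 3 (Lower bound).** *Let $A,X\ge1$ and $M\ge2$ be integers, let $\zeta\le1/64$, and fix $N$. There is a class $\mathcal M$ with $H=3$ and $\log|\mathcal M|=X\log(1+MA)$, and a Markov prior $\hat\pi=\pi_g$, with the following properties.*

1. *In every model, Assumption 1 holds, and an optimal feasible policy $\pi^*$ satisfies $\mathcal E_{8A}(\pi^*)=0$ and $\mathcal E_8(\pi^*)\le1/M$.*
2. *For every algorithm there is a model in which, with probability at least $1/7$, either some deployed policy is infeasible or*
$$R(N;\pi^*)\ge\frac1{4000}\min\Big\{\frac{\sqrt{AXN}}{\zeta},\ \frac NM\Big\}.$$

Take $M=2$ and $C=8A$. For fixed horizon, the minimax regret under full coverage is then
$$\tilde\Theta\Big(\min\big\{N,\ \zeta^{-1}\sqrt{CN\log|\mathcal M|}\big\}\Big).$$
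Taking $A=N$ shows that without useful coverage the regret can be linear, although $\log|\mathcal M|=O(\log N)$.

**The value of a prior.** Let $D_q$ be the largest, over steps $h$, of the Rényi divergence of order $q$ of $\nu_h^{\pi^*}$ from $\mu_h$.

**Corollary 1.** *Treat $H$, $\zeta$, $\delta$, $q$ and a known bound on $D_q$ as constants, and let $\log|\mathcal M|$ be polylogarithmic in $N$. With a suitable $C$, COPPER attains the following rates. No safe algorithm improves on them in general, apart from the logarithms hidden in $\tilde\Theta$.*

| Bounded divergence | Regret |
|---|---|
| $q=\infty$ (density ratio) | $\tilde\Theta(\sqrt N)$ |
| $1<q<\infty$ | $\tilde\Theta(N^{q/(2q-1)})$ |
| $q=1$ (Kullback–Leibler) | $\Theta(N/\log N)$ |

In particular, a bounded $\chi^2$ divergence ($q=2$) gives $N^{2/3}$ and no better.

**Neural world models.** Suppose $s_{h+1}=f(s_h,a_h)+\omega_h$ with independent $\omega_h\sim\mathcal N(0,\sigma^2I)$. Let $f$ belong to a known family $\{f_\theta:\theta\in[-1,1]^p\}$ with $\sup_{s,a}\|f_\theta-f_{\theta'}\|\le\Lambda\|\theta-\theta'\|_\infty$. This includes ReLU networks with bounded weights and clipped inputs.

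**Corollary 2.** *Let Assumption 1 hold, let $\pi$ be feasible, and let $\pi$ and $\pi_g$ be Markov. Suppose that one of the following holds with known constants.*

1. *The range of $f$ has diameter at most $\kappa\sigma$, and $\pi(\cdot\mid h,s)\le A\,\pi_g(\cdot\mid h,s)$ everywhere.*
2. *The guide is $\mathcal N(k(s),\sigma_a^2I)$ and $\pi$ is $\mathcal N(k(s)+u_h(s),\sigma_a^2I)$ with $\|u_h\|\le D$. For some $\varrho<1$ and all $s,s',v,v'$,*
$$\|f(s,k(s)+v)-f(s',k(s')+v')\|\le\varrho\|s-s'\|+L\|v-v'\|.$$
*In this case set $A=1$ and $\kappa^2=D^2\big(\sigma_a^{-2}+L^2\sigma^{-2}(1-\varrho)^{-2}\big)$.*

*Then, with probability at least $1-\delta$, COPPER with least squares and a suitable $C$ is safe in every episode and*
$$R(N;\pi)\le\tilde O\Big(\zeta^{-1}H\sqrt{ApN}\;e^{\kappa^2/4+\kappa\sqrt{\log(NH)/2}}\Big)=N^{1/2+o(1)} .$$

The conditions in case 1 follow from the boundedness and density assumptions of Wendl et al. (2026). Under them, the kernel model can be replaced by a neural network. The price is the exponential in $\kappa^2$, so kernel-based bounds can be smaller when the noise is small. In case 2 the guide is a stabilizing controller. The cost of exploration then depends on its distance $D$ from the comparator, and $\kappa$ involves neither the dimension nor the horizon.

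## 6 Conclusion

A safe prior that covers one good policy reduces safe exploration to supervised learning and planning, at the optimal rate in $N$. Several questions remain. We have not determined the optimal dependence on $H$, and $C$ is an input. Our constraint is on expected cost, where the expectation includes the randomization in Algorithm 1, so it does not protect every individual trajectory. It would also be useful to identify classes in which (2) can be solved in polynomial time.

## References

- Agarwal, Hsu, Kale, Langford, Li, Schapire (2014). Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.
- Amortila, Foster, Jiang, Sekhari, Xie (2024). Harnessing density ratios for online reinforcement learning. *ICLR*.
- As, Sukhija, Treven, Sferrazza, Coros, Krause (2025). ActSafe: Active exploration with safety constraints for reinforcement learning. *ICLR*.
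- Bura, HasanzadeZonuzy, Kalathil, Shakkottai, Chamberland (2022). DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. *NeurIPS*.
- Dong, Yang, Ma (2021). Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*.
- Foster, Han, Qian, Rakhlin (2024). Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*.
- Hazan, Kakade, Singh, Van Soest (2019). Provably efficient maximum entropy exploration. *ICML*.
- Jayram (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*.
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kitamura et al. (2025). Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. *NeurIPS*.
- Krishnamurthy, Langford, Slivkins, Zhang (2020). Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *JMLR*.
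- Levy, Cohen, Cassel, Mansour (2023). Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. *ICML*.
- Li, Huang, Shen, Yang (2023). Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. *ICML*.
- Liu, Zhou, Kalathil, Kumar, Tian (2021). Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS*.
- Pacchiano, Ghavamzadeh, Bartlett, Jiang (2021). Stochastic bandits with linear constraints. *AISTATS*.
- Prajapat, Köhler, Zeilinger, Krause (2025). Safe and near-optimal control with online dynamics learning. arXiv:2509.16650.
- Qian, Hu, Simchi-Levi (2024). Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. *NeurIPS*.
- Ross, Bagnell (2012). Agnostic system identification for model-based reinforcement learning. *ICML*.
- Russo, Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
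- Simchi-Levi, Xu (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*.
- Song, Zhou, Sekhari, Bagnell, Krishnamurthy, Sun (2023). Hybrid RL: Using both offline and online data can make RL efficient. *ICLR*.
- Uehara, Sun (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.
- Vignola, Lee, Prajapat, Wendl, Zeilinger, Krause, As (2026). Sampling-based safe reinforcement learning. arXiv:2605.19469.
- Wendl, As, Prajapat, Pollak, Coros, Krause (2026). Safe exploration via policy priors. arXiv:2601.19612.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Xie, Jiang, Wang, Xiong, Bai (2021). Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. *NeurIPS*.
- Zahavy, O'Donoghue, Desjardins, Singh (2021). Reward is enough for convex MDPs. *NeurIPS*.
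- Zhu, Mineiro (2022). Contextual bandits with smooth regret: Efficient learning in continuous action spaces. *ICML*.

## A Safety Guarantee

When a call $\mathsf{Collect}(\pi,m)$ begins, we may imagine that its $m$ episodes of $\pi$ are drawn in advance. Given the past they are i.i.d., and the routine only decides when each is revealed. At most $N$ calls use an episode.

**Proof of Theorem 1.** Apply Hoeffding's inequality with a union bound over calls and over $t\le N$. With probability at least $1-2N^2e^{-\ell}=1-\delta/3$, every average computed by Algorithm 1 satisfies $|\bar c_t-J_c(\pi)|\le\sqrt{\ell/(2t)}$.

Write $\pi^{(n)},t_n,u_n,p_n$ for the candidate and the variables of Algorithm 1 in episode $n$. On this event,
$$J_c(\pi^{(n)})\le u_n\le J_c(\pi^{(n)})+\rho_n,\qquad \rho_n:=\min\{1,\sqrt{2\ell/t_n}\},\tag{4}$$
where $\rho_n=1$ if $t_n=0$. Since $p_n(u_n-d)_+=(1-p_n)\zeta$,
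$$J_c(\bar\pi_n)\le p_n\big(d+(u_n-d)_+\big)+(1-p_n)(d-\zeta)=d.\qquad\blacksquare$$

The next lemma shows that the score $U$ already accounts for the use of the prior.

**Lemma 1.** *If (4) holds, then for every policy $\pi$,*
$$J_r(\pi)-J_r(\bar\pi_n)\le\frac{p_n}{\zeta}\Big(\zeta J_r(\pi)-U(\nu^{\pi^{(n)}})+\rho_n\Big).$$

*Proof.* The left side is at most $p_n(J_r(\pi)-J_r(\pi^{(n)}))+(1-p_n)$. Moreover,
$$1-p_n=\frac{p_n}\zeta(u_n-d)_+\le\frac{p_n}\zeta\big((J_c(\pi^{(n)})-d)_++\rho_n\big).\qquad\blacksquare$$

## B Regret Analysis

**Overview of proof.** Lemmas 2–4 move flows between models and under a cap. We then define an accuracy invariant, which the warm-up establishes (Lemma 5). Given an accurate model, the missed sets shrink geometrically (Lemma 6), and the plans are nearly optimal and exploratory (Lemma 7). The next model is then twice as accurate (Lemma 8). Summing over epochs proves Theorem 2.

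On measures of mass at most $H$, the score $U$ is concave, nondecreasing and takes values in $[-1,1]$. Since $\zeta\le1$, it also satisfies
$$U(\nu)-U(\nu')\le\tfrac2H|\nu-\nu'|\qquad\text{whenever }\nu'\le\nu.\tag{5}$$

The maximum in (2) is attained. Indeed, the densities of flows in $\mathcal K(P)$ form a nonempty, bounded, closed, convex subset of $L^2(\hat\mu)$, on which the objective is concave and continuous.

**Changing the model.** We use a known chain rule (Jayram, 2009; Foster et al., 2024) and include a short proof.

**Lemma 2.** *Let $\mathbb P$ and $\mathbb Q$ be two laws of a finite random sequence. Let $p_i$ and $q_i$ be the conditional laws of the $i$-th element given the past. Then $\mathsf h^2(\mathbb P,\mathbb Q)\le8\,\mathbb E_{\mathbb P}\sum_i\mathsf h^2(p_i,q_i)$.*

*Proof.* Let $x_i$ be the density of the absolutely continuous part of $q_i$ with respect to $p_i$, and let $L_i=x_1\cdots x_i$. With $\mathbb E_i$ denoting expectation under $p_i$,
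$$\mathsf h^2(p_i,q_i)=\mathbb E_i(1-\sqrt{x_i})^2+(1-\mathbb E_ix_i),$$
and both terms are nonnegative. For $\phi(L)=L/(1+L)$ and $L,x\ge0$,
$$\phi(L)-\phi(Lx)=\frac{L(1-x)}{(1+L)^2}+\frac{L^2(1-x)^2}{(1+L)^2(1+Lx)} .$$
The last term is at most $(1-x)^2/(1+x)\le2(1-\sqrt x)^2$. Hence
$$\mathbb E_i[\phi(L_{i-1})-\phi(L_i)]\le2\mathsf h^2(p_i,q_i).$$
Sum over $i$, and use $\phi(1)=\frac12$ and $\phi(L)\le\frac12\sqrt L$. For the final ratio $L$ this gives $\frac12(1-\mathbb E_{\mathbb P}\sqrt L)\le2\,\mathbb E_{\mathbb P}\sum_i\mathsf h^2(p_i,q_i)$. The left side equals $\frac14\mathsf h^2(\mathbb P,\mathbb Q)$. $\blacksquare$

**Lemma 3.** *Let $P,Q$ be models with pointwise distances $\mathsf h(z)$ and $\mathrm{tv}(z)$.*

*(a) For every policy $\pi$, both $|(\nu_P^\pi-2\nu_Q^\pi)_+|$ and $|(\nu_Q^\pi-2\nu_P^\pi)_+|$ are at most $16H\langle\nu^\pi_P,\mathsf h^2\rangle$.*

*(b) If $\nu$ is a flow in $P$ and $\pi=\pi_\nu$, then $|(\nu-2\nu^\pi_Q)_+|\le16H\langle\nu,\mathsf h^2\rangle$.*

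*(c) In the setting of (b), there is a flow $\underline\nu$ in $Q$ with $\underline\nu\le\nu\wedge\nu^\pi_Q$ and $|\nu-\underline\nu|\le H\langle\underline\nu,\mathrm{tv}\rangle$.*

*Proof.* (a) By Lemma 2, the two trajectory laws have squared Hellinger distance at most $8\langle\nu_P^\pi,\mathsf h^2\rangle$. By data processing, so do their marginals at each step. Apply $(x-2y)_+\le2(\sqrt x-\sqrt y)^2$ to the densities and sum over steps.

(b) Let $\beta_h(s)\in[0,1]$ be the density of $\nu_h^{\mathcal S}$ with respect to $\nu_{h-1}P$, or with respect to $\delta_{s_1}$ if $h=1$. Let $T_h$ be the sub-Markov kernel that survives with probability $\beta_h(s)$ and then draws an action from $\pi$. Then $\nu_1=\delta_{s_1}T_1$ and $\nu_{h+1}=\nu_hPT_{h+1}$. So $\nu$ is the occupancy of a killed process under $P$. The same killed process under $Q$ has occupancy at most $\nu_Q^\pi$. Apply the argument of (a) to these two processes, sending killed trajectories to a common absorbing state.

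(c) Set $\underline\nu_1=\nu_1$ and $\underline\nu_{h+1}=\underline\nu_h(P\wedge Q)T_{h+1}$. This is a flow in $Q$, and by induction it lies below both $\nu$ and $\nu_Q^\pi$. Furthermore,
$$\nu_{h+1}-\underline\nu_{h+1}=(\nu_h-\underline\nu_h)PT_{h+1}+\underline\nu_h(P-P\wedge Q)T_{h+1}.$$
The missing mass thus grows by at most $\langle\underline\nu_h,\mathrm{tv}\rangle$ at step $h$. It is at most $\langle\underline\nu,\mathrm{tv}\rangle$ at each of the $H$ steps. $\blacksquare$

**Lemma 4.** *For every policy $\pi$ and finite measure $\lambda$, there is a flow $\nu$ in $P^*$ with $\nu\le\nu^\pi\wedge\lambda$ and $|\nu^\pi-\nu|\le H|(\nu^\pi-\lambda)_+|$.*

*Proof.* Let $T_h$ be the kernels above for the flow $\nu^\pi$. Set $\nu_1=\nu^\pi_1\wedge\lambda_1$ and $\nu_{h+1}=(\nu_hP^*T_{h+1})\wedge\lambda_{h+1}$. By induction, $\nu_hP^*T_{h+1}\le\nu^\pi_{h+1}$. The minimum at step $h$ therefore removes mass at most $|(\nu_h^\pi-\lambda_h)_+|$. At each step, the missing mass is at most the sum of these amounts. $\blacksquare$

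**The invariant.** If $N<KW$, the regret bound follows from $R(N;\pi)\le N\le\sqrt{KWN}$. We therefore assume $N\ge KW$. We work on the event that every call to $\mathsf{Fit}$ meets its guarantee, which has probability at least $1-\delta/3$.

Let $m_0=\lceil\sqrt{WN}\rceil$ and $\xi=16H\,\mathsf{Est}/m_0$. Lemma 3(a) gives
$$|(\hat\mu-2\mu)_+|\le\xi,\qquad|(\mu-2\hat\mu)_+|\le\xi,\qquad C\xi\le16\sqrt{W/N}.\tag{6}$$
In the epoch with accuracy $\varepsilon$, it likewise gives
$$|(\tilde\nu_j-2\nu^{\pi_j})_+|,\ \ |(\nu^{\pi_j}-2\tilde\nu_j)_+|\ \le\ \frac{16H\,\mathsf{Est}}m\le\frac{16\varepsilon^2}{KJC}.\tag{7}$$

Let $\mathcal K^*=\mathcal K(P^*)$, $U^*=\max_{\nu\in\mathcal K^*}U(\nu)$ and $\Delta(\nu)=U^*-U(\nu)$. Apply Lemma 4 with $\lambda=2C\hat\mu$, and note that
$$(\nu^\pi-2C\hat\mu)_+\le(\nu^\pi-C\mu)_++C(\mu-2\hat\mu)_+ .$$
By (5), every feasible $\pi$ satisfies
$$\zeta J_r(\pi)=U(\nu^\pi)\le U^*+2\mathcal E_C(\pi)+2C\xi .\tag{8}$$

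**Definition 2.** A model $P$ is *$\varepsilon$-accurate* if
$$C\langle\hat\mu,\mathsf h_P^2\rangle\le\varepsilon/128\tag{9}$$
and
$$\langle\nu,\mathrm{tv}_P\rangle\le\varepsilon+\tfrac14\Delta(\nu)\qquad\text{for all }\nu\in\mathcal K^*.\tag{10}$$

**Lemma 5.** *The warm-up model is $1$-accurate.*

*Proof.* We have $W/m_0\le2^{-14}$ and $C\xi\le2^{-10}$. By (6),
$$C\langle\hat\mu,\mathsf h^2_P\rangle\le2C\,\mathsf{Est}/m_0+2C\xi\le2^{-7}.$$
Any $\nu\in\mathcal K^*$ exceeds $4C\mu$ by mass at most $2C\xi$. Cauchy–Schwarz on the remaining part gives
$$\langle\nu,\mathrm{tv}_P\rangle\le2C\xi+\sqrt{H\cdot4C\,\mathsf{Est}/m_0}\le1.\qquad\blacksquare$$

**Analysis of one epoch.** In Lemmas 6–8, consider an epoch with accuracy $\varepsilon$ whose planning model $P$ is $\varepsilon$-accurate.

**Lemma 6 (Missed sets).** *Every set $B_j$ constructed in the epoch satisfies $\hat\mu(B_j)\le2^{-j}H$.*

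*Proof.* This is clear for $B_0$. By Lemma 3(b), the cap and (9),
$$|(\nu_j-2\nu^{\pi_j})_+|\le16H\langle\nu_j,\mathsf h_P^2\rangle\le32HC\langle\hat\mu,\mathsf h^2_P\rangle\le H\varepsilon/4 .$$
Together with (7), this gives
$$|(\nu_j-4\tilde\nu_j)_+|\le|(\nu_j-2\nu^{\pi_j})_+|+2|(\nu^{\pi_j}-2\tilde\nu_j)_+|\le H\varepsilon/2 .$$
By (3), the left side is at least $2^j\varepsilon\,\hat\mu(B_{j+1})$. $\blacksquare$

Define the intrinsic reward of round $j$ by
$$g_j=\frac{2^j\,\mathbf 1_{B_j}}{w_{\nu_j}+2^j\varepsilon},\qquad\text{so that}\qquad0\le g_j\le1/\varepsilon .$$

**Lemma 7 (Plans).** *Every plan computed in the epoch satisfies $U(\nu^{\pi_j})\ge U^*-10\varepsilon$. Moreover, for all $\nu\in\mathcal K^*$,*
$$\langle\nu,g_j\rangle\le\frac{6H}\varepsilon\big(\varepsilon+\Delta(\nu)\big).$$

*Proof.* Move from the maximizer $\nu_j$ toward any $\nu'\in\mathcal K(P)$. Use concavity for $U$ and differentiate the logarithmic term, whose integrand has a bounded derivative. This yields
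$$U(\nu')-U(\nu_j)+\tfrac\varepsilon H\langle\nu'-\nu_j,g_j\rangle\le0 .$$
Lemma 6 gives $\langle\nu_j,g_j\rangle\le2^j\hat\mu(B_j)\le H$. Hence
$$U(\nu')+\tfrac\varepsilon H\langle\nu',g_j\rangle\le U(\nu_j)+\varepsilon .\tag{11}$$

We first move the plan to the true model. Lemma 3(c) gives $\underline\nu_j\in\mathcal K^*$ with $\underline\nu_j\le\nu_j\wedge\nu^{\pi_j}$. By (5) and (10),
$$U(\nu_j)\le U(\underline\nu_j)+2\langle\underline\nu_j,\mathrm{tv}_P\rangle\le U^*+2\varepsilon-\tfrac12\Delta(\underline\nu_j).\tag{12}$$

Next we move an arbitrary $\nu\in\mathcal K^*$ to the planning model. Lemma 3(c) gives $\underline\nu\in\mathcal K(P)$ with $\underline\nu\le\nu$. By (10) and (5),
$$|\nu-\underline\nu|\le H\big(\varepsilon+\tfrac14\Delta(\nu)\big),\qquad U(\underline\nu)\ge U^*-2\varepsilon-\tfrac32\Delta(\nu).\tag{13}$$

Insert $\nu'=\underline\nu$ into (11), and use (12) and (13):
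$$\tfrac\varepsilon H\langle\underline\nu,g_j\rangle+\tfrac12\Delta(\underline\nu_j)\le5\varepsilon+\tfrac32\Delta(\nu).$$
Both terms on the left are nonnegative. Choosing $\nu$ with $\Delta(\nu)=0$ gives $\Delta(\underline\nu_j)\le10\varepsilon$, and monotonicity of $U$ proves the first claim. For general $\nu$,
$$\langle\nu,g_j\rangle\le\langle\underline\nu,g_j\rangle+\frac{|\nu-\underline\nu|}\varepsilon\le\frac H\varepsilon\Big(6\varepsilon+\frac74\Delta(\nu)\Big).\qquad\blacksquare$$

**Lemma 8 (Progress).** *If the epoch is completed, its final model $P'$ is $(\varepsilon/2)$-accurate.*

*Proof.* Completion implies $m\le N$. Hence $W/N\le\varepsilon^2/K$ and, by (6), $C\xi\le\varepsilon/1024$. The true occupancy $\bar\nu$ of $\pi_{\rm mix}$ satisfies
$$\bar\nu\ge\frac\varepsilon2\mu+\frac1{2J}\sum_{j<J}\nu^{\pi_j},\qquad\langle\bar\nu,\mathsf h_{P'}^2\rangle\le\frac{\mathsf{Est}}{Jm}\le\frac{\varepsilon^2}{KJ^2CH}.\tag{14}$$
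Condition (9) at accuracy $\varepsilon/2$ follows:
$$C\langle\hat\mu,\mathsf h_{P'}^2\rangle\le2C\langle\mu,\mathsf h^2_{P'}\rangle+2C\xi\le\frac{4\varepsilon}K+\frac\varepsilon{512}\le\frac\varepsilon{256}.$$

For (10), we first bound $\hat\mu$ in terms of $\bar\nu$. On $B_j\setminus B_{j+1}$, definition (3) gives
$$1=g_j\,(2^{-j}w_{\nu_j}+\varepsilon)\le g_j\,(4\tilde w_j+2\varepsilon).$$
Using $g_j\le1/\varepsilon$, we obtain the following inequalities of measures on this set:
$$\hat\mu\le g_j(4\tilde\nu_j+2\varepsilon\hat\mu)\le g_j\big(8\nu^{\pi_j}+4\varepsilon\mu\big)+\tfrac4\varepsilon(\tilde\nu_j-2\nu^{\pi_j})_++2(\hat\mu-2\mu)_+ .$$
By (14), $8\nu^{\pi_j}+4\varepsilon\mu\le16J\bar\nu$.

The sets $B_j\setminus B_{j+1}$ for $j<J$, together with $B_J$, partition $\mathcal Z$. Let $G=\sum_{j<J}g_j$. We have shown that
$$\hat\mu\le16J\,G\,\bar\nu+\chi\tag{15}$$
for a measure $\chi$ consisting of the remainder terms and the restriction of $\hat\mu$ to $B_J$. By (7), (6) and Lemma 6,
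$$C|\chi|\le\frac{64\varepsilon}K+2C\xi+\frac{CH}N\le\frac\varepsilon{256}.$$

Now fix $\nu\in\mathcal K^*$ and let $\nu'=\nu\wedge(32CJ\,G\,\bar\nu)$. The cap and (15) give $|\nu-\nu'|\le2C|\chi|\le\varepsilon/128$. The measure $\nu'$ is carried by $\{G>0\}$. By Cauchy–Schwarz, Lemma 7 and (14),
$$\begin{aligned}
\langle\nu',\mathrm{tv}_{P'}\rangle^2&\le\langle\nu,G\rangle\,\langle\nu',\mathsf h_{P'}^2/G\rangle\\
&\le\frac{6JH(\varepsilon+\Delta(\nu))}\varepsilon\cdot32CJ\,\langle\bar\nu,\mathsf h^2_{P'}\rangle\\
&\le\frac{192}K\,\varepsilon\big(\varepsilon+\Delta(\nu)\big).
\end{aligned}$$
Consequently,
$$\langle\nu,\mathrm{tv}_{P'}\rangle\le\frac\varepsilon{128}+\frac{\varepsilon+\Delta(\nu)}4\le\frac\varepsilon2+\frac14\Delta(\nu).\qquad\blacksquare$$

**Proof of Theorem 2.** A completed epoch with $\varepsilon=2^{-k}$ has $4^k\le N$. There are therefore $O(J)$ epochs and $Q=O(J^2)$ calls to each subroutine.

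By Lemmas 5 and 8, every epoch starts with an accurate model. By Lemma 7 and concavity, every candidate in the epoch with accuracy $\varepsilon$, including $\pi_{\rm mix}$, has score at least $U^*-11\varepsilon$. The warm-up candidate has score at least $U^*-2$.

Set $y_n=2+\rho_n$ during the warm-up and $y_n=11\varepsilon+\rho_n$ afterwards. On the event (4), Lemma 1 and (8) give
$$\zeta R(N;\pi)\le2N\mathcal E_C(\pi)+2NC\xi+\sum_np_ny_n .\tag{16}$$
By (6), $2NC\xi\le32\sqrt{WN}$.

Let $I_n$ indicate that the candidate is run in episode $n$. The variables $y_n\in[0,12]$ are predictable, and $\mathbb E[e^{-I_ny_n/12}\mid\text{past}]\le e^{-p_ny_n/24}$. Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\delta/3$,
$$\sum_np_ny_n\le2\sum_nI_ny_n+24\log(3/\delta).$$

We bound the three contributions to $\sum_nI_ny_n$.

- The warm-up contributes at most $2m_0=O(\sqrt{WN})$.
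- An epoch runs its candidates at most $2Jm\le4KJ^2W/\varepsilon^2$ times. Let $\varepsilon_*=2J\sqrt{KW/N}$. Epochs with $\varepsilon\le\varepsilon_*$ contribute at most $11\varepsilon_*N$ in total. The others contribute at most $22\varepsilon_*N$, by a geometric sum.
- In a call with $t$ runs, the terms $\rho_n$ sum to at most $1+2\sqrt{2\ell t}$. Over all calls they sum to $O(\sqrt{\ell QN})=O(J\sqrt{\ell N})$.

We may assume $\ell\le N$, since otherwise the claimed bound exceeds $N$. Then $\log(3/\delta)\le\sqrt{\ell N}$. Substituting into (16) proves the regret bound. Safety holds on the event (4), and the three events used have joint probability at least $1-\delta$. $\blacksquare$

## C Lower Bound

**Construction.** Let $\gamma=8\zeta$ and $\eta=\min\{\gamma/2,\ M\sqrt{XA/(22N)}\}$. The state at step 2 is a uniform context $(i,j)\in[X]\times[M]$. The agent then chooses an action in $\{\mathrm{rest},0,1,\dots,A\}$, and earns reward $1/3$ unless it rests. The state at step 3 is a bit $y$, which costs $y/3$. Actions at steps 1 and 3 have no effect. The budget is $d=1/6$.

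A model is indexed by $\omega_1,\dots,\omega_X\in\{\varnothing\}\cup([M]\times[A])$. Action $a$ is *special* in context $(i,j)$ if $\omega_i=(j,a)$. The other actions in $[A]$ are *ordinary*. The law of $y$ is as follows.

| Action | rest | $0$ | ordinary | special |
|---|---|---|---|---|
| $\Pr(y=1)$ | $\frac12-\gamma$ | $\frac12+\gamma$ | $\frac12+\gamma+\eta$ | $\frac12+\gamma-\eta$ |

All entries lie in $[1/4,3/4]$. The prior rests with probability $3/4$, plays $0$ with probability $1/8$, and plays each $a\in[A]$ with probability $1/(8A)$.

**Proof of Theorem 3.** For a given policy, let $g$, $u$ and $v$ be the probabilities of not resting, of an ordinary action and of a special action. Then
$$3J_r=g,\qquad3(J_c-d)=\gamma(2g-1)+\eta(u-v).\tag{17}$$
The prior has $g=1/4$ and $u\le1/8$, so its slack is at least $7\gamma/48\ge\zeta$.

Let $v^*\le1/M$ be the probability that the context has a special action. By (17), an optimal policy $\pi^*$ plays that action whenever possible. Elsewhere it mixes rest and $0$ so that $g=\frac12+\eta v^*/(2\gamma)$, and at steps 1 and 3 it copies the prior. Its occupancy ratio to the prior is $8A$ on the special pairs, which have mass $v^*$, and at most $8$ elsewhere. This proves part 1.

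By (17), every feasible policy has regret at least $\frac\eta{6\gamma}(v^*-v+u)$ in one episode. Let $t_n(i,j,a)$ be the conditional probability that episode $n$ has context $(i,j)$ and action $a\in[A]$. It is a function of the past and of the algorithm's random seed, and this function is the same in all models. Let $T=N/(XM)$ and define
$$Y_i=\begin{cases}\sum_{n,j,a}t_n(i,j,a)&\text{if }\omega_i=\varnothing,\\ T-\sum_nt_n(i,\omega_i)&\text{otherwise.}\end{cases}$$
Each $Y_i$ is nonnegative. If all deployed policies are feasible, then
$$R(N;\pi^*)\ge\frac\eta{6\gamma}\sum_iY_i .\tag{18}$$

Fix $i$ and all other coordinates of $\omega$. Let $\tau$ be the first $n$ with $\sum_{n'\le n}\sum_{j,a}t_{n'}(i,j,a)\ge T/2$, or $N+1$ if there is none. The event $E=\{\tau\le N\}$ is determined by the seed and the episodes before $\tau$. We have $Y_i\ge T/2$ on $E$ if $\omega_i=\varnothing$, and on $E^c$ otherwise.

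The relative entropy of an ordinary outcome from a special one is at most $(2\eta)^2/(3/16)\le22\eta^2$. Consider the laws of the seed and the episodes before $\tau$. By the chain rule,
$$\frac1{MA}\sum_{\omega_i\ne\varnothing}\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_{\omega_i})\le\frac{22\eta^2}{MA}\cdot\frac T2\le\frac12 .$$
Pinsker's and Jensen's inequalities then give
$$\mathbb P_\varnothing(E)+\frac1{MA}\sum_{\omega_i\neq\varnothing}\mathbb P_{\omega_i}(E^c)\ge\frac12 .$$

Draw the $\omega_i$ independently, equal to $\varnothing$ with probability $1/2$ and uniform otherwise. Then $\Pr(Y_i\ge T/2)\ge1/4$ for every $i$. In some fixed model, the expected fraction of indices with $Y_i\ge T/2$ is therefore at least $1/4$. That fraction is at least $1/8$ with probability at least $1/7$.

On this event, $\sum_iY_i\ge N/(16M)$. By (18), a run with only feasible policies has
$$R(N;\pi^*)\ge\frac{\eta N}{96\gamma M}=\min\Big\{\frac N{192M},\ \frac{\sqrt{AXN}}{768\sqrt{22}\,\zeta}\Big\}.\qquad\blacksquare$$

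**Proof of Corollary 1.** The case $q=\infty$ follows directly from Theorems 2 and 3. For the other cases, let $w=d\nu^{\pi^*}/d\mu$, and take $X=1$ in the construction.

For $1<q<\infty$, the inequality $(w-C)_+\le w^qC^{1-q}$ gives
$$\mathcal E_C\le H\,(e^{D_q}/C)^{q-1}.\tag{19}$$
The choice $C=N^{1/(2q-1)}$ proves the upper bound. For the lower bound, take $A=\lceil N^{1/(2q-1)}\rceil$ and $M=\lceil A^{q-1}\rceil+1$. Then $e^{(q-1)D_q}\le8^{q-1}(1+A^{q-1}/M)\le2\cdot8^{q-1}$. Both terms in Theorem 3 are of order $N^{q/(2q-1)}$.

For $q=1$, we have $\langle\nu_h^{\pi^*},(\log w)_+\rangle\le D_1+1$. Markov's inequality gives $\mathcal E_C\le H(D_1+1)/\log C$, and $C=\sqrt N$ proves the upper bound. For the lower bound, take $A=N$ and $M=\lceil\log N\rceil+1$, so that $D_1\le\log8+1$. $\blacksquare$

## D Extension to World Models

**Finite classes.** We recall the standard analysis of maximum likelihood, applied separately at each step. The $m$ transitions at step $h$ are i.i.d. Fix a candidate $P_h\in\mathcal M_h$ with error $e=\langle\nu_h^\pi,\mathsf h^2_P\rangle$. The square root of its likelihood ratio to the truth has expectation $(1-e/2)^m$. The candidate therefore matches or beats the truth with probability at most $\exp(-me/2)$.

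By a union bound, the maximizer has error at most $2\log(|\mathcal M_h|/\alpha)/m$ with probability at least $1-\alpha$. Taking $\alpha=\delta/(3NH)$ and summing over steps gives the value of $\mathsf{Est}$ stated in Section 3.

**Parametric dynamics.** In the setting of Corollary 2, let $\alpha=\delta/(6NH)$. Take a parameter grid of mesh $\min\{1,\sigma\alpha/(N\Lambda)\}$. Some grid model $P^\circ$ has $\mathrm{tv}_{P^\circ}\le\alpha/N$ everywhere. At each step, the sample can be coupled with one that has the same inputs and outputs drawn from $P^\circ$, with failure probability at most $\alpha$.

Least squares on the grid is maximum likelihood, so the preceding bound applies relative to $P^\circ$. The triangle inequality for $\mathsf h$, together with $\mathsf h^2\le2\,\mathrm{tv}$, verifies Assumption 2 with
$$\mathsf{Est}=O\big(Hp\log(NH(1+\Lambda/\sigma)/\delta)\big).$$

**Proof of Corollary 2.** Run $\pi$ and $\pi_g$ with the same process noise and, in case 2, the same action noise. Let $\kappa_1\sigma$ bound the distance between the two values of $f(s_h,a_h)$. In case 1 we can take $\kappa_1=\kappa$. In case 2 the state distances obey $e_{h+1}\le\varrho e_h+LD$, so we can take $\kappa_1=LD/(\sigma(1-\varrho))$.

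At each step $h>1$, the two state laws are thus mixtures of Gaussians with covariance $\sigma^2I$, with a common mixing law and means at most $\kappa_1\sigma$ apart. The function $(x,y)\mapsto x^qy^{1-q}$ is jointly convex for $q>1$. Hence the Rényi divergence of order $q$ between the state laws is at most $q\kappa_1^2/2$.

Given the state, the action adds at most $\log A$ in case 1 and $qD^2/(2\sigma_a^2)$ in case 2. In both cases the divergence of $\nu_h^\pi$ from $\mu_h$ is at most $\log A+q\kappa^2/2$.

If $\kappa=0$, take $C=A$. Otherwise set
$$t=\sqrt{2\log(NH)},\qquad q=1+t/\kappa,\qquad C=Ae^{\kappa^2/2+\kappa t}.$$
Then (19) gives $\mathcal E_C(\pi)\le He^{-t^2/2}=1/N$. Theorem 2, with the value of $\mathsf{Est}$ above, completes the proof. $\blacksquare$
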